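# Code states from identical pairs: channel coding versus one-way distillation at the same blocklength

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on the quantum capacity of a channel and on the one-way distillable entanglement of a state come from two different searches, one over entangled code states and one over instruments. This work asks whether the two searches reach the same value. For every finite-dimensional channel with input dimension $d$ and every blocklength $n\ge2$, we show that the optimal $n$-shot coherent information is matched, up to $C_d\,n^{3/4}\log n$, by sending halves of $n$ identical pure states and applying one instrument to the retained halves. The constant depends only on $d$, and the same statement holds for private information. The proof rests on a de Finetti theorem for states without symmetry: a fixed instrument moves every state of $n$ qudits by $O(n^{3/4})$ in quantum Wasserstein distance, and for each outcome the permutation average of the resulting state is exactly i.i.d. As a consequence, the quantum capacity is the largest one-way distillable entanglement of a single-use output state. Furthermore, it is at most $d$ times the one-way distillable entanglement of the Choi state, and the factor $d$ is optimal.

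## 1 Introduction

A noisy channel $\mathcal N_{A\to B}$ can be used to share entanglement in two ways. Alice can encode into a state entangled across many channel inputs. Or she can send halves of identical pairs and distill afterwards, using forward classical communication. The optimal rates are the *quantum capacity* [Llo97, Sho02, Dev05] and the *one-way distillable entanglement* [DW05],

$$
Q(\mathcal N)=\lim_{n\to\infty}\tfrac1n Q^{(1)}(\mathcal N^{\otimes n}),\qquad D_\to(\rho)=\lim_{n\to\infty}\tfrac1n D^{(1)}_\to(\rho^{\otimes n}). \tag{1}
$$

The regularizations are needed because the coherent information is superadditive [DSS98]. Zhu, Mao, Fang and Wang [ZMFW25] estimate the terms of these limits with two Riemannian algorithms:

- for channels, a search over code states on $n$ inputs;
- for states, a search over instruments on Alice's share of $n$ copies.

They also develop two parallel families of upper bounds, based on channel extensions and on state extensions. They pass from states to channels for the depolarizing channel, where teleportation identifies $Q$ with the one-way distillable entanglement of the Choi state [BDSW96].

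This leads to the question studied here. *If Alice may choose which pure state to send, does the search over instruments reach the value of the search over code states, at the same blocklength?*

There is an obvious obstacle. An instrument on the retained halves splits the input $\sigma^{\otimes n}$ into an ensemble, and all members of the ensemble contribute to the rate. A given code state typically occurs with exponentially small probability. Postselecting on it shows that the two searches are positive together [ASW26, Lemma II.6], but does not compare their rates.

For asymptotic rates with *two-way* classical communication, the corresponding question was answered recently. Pirandola reduced the two-way quantum capacity of amplitude damping to distillation from identical pairs. He simulated many replicas of a fixed protocol, with permutations and phases as teleportation corrections [Pir26]. The reduction was then proved for all finite-dimensional channels [Two26a] and for infinite-dimensional ones [Two26b]. These are the closest earlier results. Our asymptotic identity (Theorem 3) is their counterpart without backward communication, and replica methods may well yield it too. An identity between limits, however, gives no explicit comparison at a given $n$. Our main results work on a single block and use no replicas.

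The usual way to reduce general inputs to i.i.d. ones is a de Finetti theorem. The standard versions control a small subsystem [CKMR07], leave defects in the state [Ren07], or lose a polynomial factor in probability [CKR09]. The last version suffices for the Rains bound on the quantum capacity [TWW17]. All of them describe the *permutation average* of a code state. For distillation we must make this average i.i.d. while keeping the *unaveraged* state close to the code, since the unaveraged state is the one that Bob decodes.

### 1.1 Main results

For an input state $\sigma$, let $\rho_\sigma$ be the state obtained by sending half of a purification of $\sigma$ through $\mathcal N$. All systems are finite-dimensional and $d=|A|\geq 2$.

Our first result is the required de Finetti theorem (cf. Theorem 1). There is an instrument on $n$ qudits whose outcome is a single-site state $\sigma$. For every input, the permutation average of the post-measurement state equals $\sigma^{\otimes n}$. Averaged over outcomes, the input moves by $O(n^{3/4})$ in the quantum Wasserstein distance, a distance that ranges up to order $n$.

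This answers our question (cf. Theorem 2). For every channel and every $n\ge2$,

$$
0\le Q^{(1)}(\mathcal N^{\otimes n})-\max_\sigma D_\to^{(1)}(\rho_\sigma^{\otimes n})\le C_d\,n^{3/4}\log n . \tag{2}
$$

The constant is independent of the channel and of its output dimension, and Alice only needs to announce a permutation. The same bound relates private information to one-way key distillation (cf. Proposition 9).

In the limit we obtain $Q(\mathcal N)=\max_\sigma D_\to(\rho_\sigma)$ (cf. Theorem 3). Every upper bound on the one-way distillable entanglement, including the state extension bound of [ZMFW25], therefore gives a bound on the capacity of every channel. For the Choi state $J_{\mathcal N}$ we find $D_\to(J_{\mathcal N})\le Q(\mathcal N)\le d\,D_\to(J_{\mathcal N})$, with an optimal constant (cf. Corollary 7).

We have not optimized $C_d$, and Eq. (2) is not informative at the small blocklengths accessible to numerics. We also do not know the best exponent in Theorem 1. It lies between $1/2$ and $3/4$.

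### 1.2 Structure of the paper

Section 2 fixes notation. Section 3 proves the de Finetti theorem. Section 4 applies it to a fixed blocklength, to the quantum capacity, to Choi states and to private communication. Section 5 lists open questions.

## 2 Preliminaries

Logarithms are in base two. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_\infty$. We write $h$ for the binary entropy and $g(t)=(1+t)h(t/(1+t))$. Constants in $O(\cdot)$ depend only on $d$.

The factors of $A^n$ are called *sites*. For a state $\phi$ on $A^n$, let $\bar\phi$ be the average of its single-site marginals, and let

$$
\operatorname{Sym}(\phi)=\frac1{n!}\sum_{\pi\in\mathfrak S_n}\pi\phi\pi^\dagger .
$$

Given a channel $\mathcal N$ with environment $E$, the coherent information of $\phi$ is $I_c(\phi)=H(B^n)-H(E^n)$, evaluated on the output of $\mathcal N^{\otimes n}$. It is invariant under permutations of the sites, and its maximum is $Q^{(1)}(\mathcal N^{\otimes n})$. Since Holevo quantities lie in $[0,H(p)]$,

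$$
\Big|I_c\Big(\sum_xp_x\phi_x\Big)-\sum_xp_xI_c(\phi_x)\Big|\le H(p). \tag{3}
$$

Let $|\psi_\sigma\rangle_{RA}=\sum_a|a\rangle\otimes\sqrt\sigma|a\rangle$ and $\rho_\sigma=(\mathrm{id}_R\otimes\mathcal N)(\psi_\sigma)$. The normalized Choi state is $J_{\mathcal N}=\rho_{\mathbb 1/d}$. The quantity $D_\to^{(1)}$ is the maximum of $I(R'\rangle BM)$ over instruments $R\to R'M$, and one Kraus operator per outcome suffices [DW05, LDS18]. We abbreviate

$$
D_n(\sigma)=D_\to^{(1)}(\rho_\sigma^{\otimes n}),\qquad D(\sigma)=D_\to(\rho_\sigma).
$$

**Fact 1.** *It holds that $D_n(\sigma)=\max\{\sum_xp_xI_c(\phi_x):\sum_xp_x\phi_x=\sigma^{\otimes n}\}$.*

*Proof.* A Kraus operator $K_x$ on $R^n$ leaves a pure state whose unnormalized marginal on $A^n$ is $p_x\phi_x$, and these marginals sum to $\sigma^{\otimes n}$. Conversely, any decomposition is obtained from $K_x^T=(\sigma^{-1/2})^{\otimes n}\sqrt{p_x\phi_x}$, with the inverse taken on the support [HJW93]. ∎

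In particular, $D_n$ is nonnegative and superadditive in $n$, so $D(\sigma)=\sup_nD_n(\sigma)/n$.

**Definition 1** (Quantum Wasserstein norm [DMTL21]). For a traceless Hermitian operator $X$ on $A^n$,

$$
\|X\|_{W_1}=\frac12\min\Big\{\sum_{j=1}^n\|X_j\|_1:\ X=\sum_jX_j,\ X_j=X_j^\dagger,\ \operatorname{Tr}_jX_j=0\Big\}.
$$

**Fact 2.** *The norm has the following properties.*

1. *If $\operatorname{Tr}_IX=0$ for a set $I$ of sites, then $\|X\|_{W_1}\le|I|\,\|X\|_1$.*
2. *For a state $\phi$ and a unitary $u$ on $A$, $\|u^{\otimes n}\phi\,u^{\dagger\otimes n}-\phi\|_{W_1}\le n\|u-\mathbb 1\|_\infty$.*
3. *Discarding sites, or appending sites in a fixed state, does not increase the norm.*
4. *For states $\phi$ and $\tau$, $\|\bar\phi-\bar\tau\|_1\le\frac2n\|\phi-\tau\|_{W_1}$.*

*Proof.* For (1), replace the sites of $I$ by maximally mixed states one at a time, and let the $X_j$ be the successive differences. For (2), apply $u$ to one site at a time. For (3), apply the operation to each $X_j$. For (4), note that $X$ and $X_j$ have the same marginal on site $j$. ∎

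## 3 A de Finetti theorem for states without symmetry

In this section, we prove the following statement, which does not refer to any channel.

**Theorem 1** (De Finetti theorem with small transport). *For every $d\geq 2$ there is a constant $C_d$ with the following property. For every $n\ge2$ there are a finite set $\Sigma$ of states on $A=\mathbb C^d$, with $\log|\Sigma|\le C_d\log n$, and an instrument $\{\mathcal T_\sigma\}_{\sigma\in\Sigma}$ on $A^n$ such that every state $\phi$ satisfies*

$$
\operatorname{Sym}\big(\mathcal T_\sigma(\phi)\big)=\operatorname{Tr}[\mathcal T_\sigma(\phi)]\;\sigma^{\otimes n}\quad\text{for all }\sigma\in\Sigma, \tag{4}
$$

$$
\Big\|\sum_\sigma\mathcal T_\sigma(\phi)-\phi\Big\|_{W_1}\le C_d\,n^{3/4}. \tag{5}
$$

The idea is to steer the state into the space of highest weight vectors. There the permutation average depends only on the distribution of the weight, which can be corrected by appending a few sites. The weight cannot be measured sharply, since this would destroy phases on which a code may rely. We therefore use only unsharp collective measurements and collective dissipation. Treating the spectrum and the eigenbasis separately in this way follows the picture of quantum local asymptotic normality [KG09], although we use no limit theorem.

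Throughout the section, set

$$
\kappa=\lceil n^{3/4}\rceil,\quad v=\kappa\,(d,d-1,\dots,1),\quad k=\sum_av_a,\quad m=n-k,\quad n_0=n-2k .
$$

We assume that $n$ is large enough that $\kappa\ge8$ and $n_0\ge n/2$. For the finitely many remaining $n$, replacing the input by $(\mathbb 1/d)^{\otimes n}$ satisfies the theorem with a suitable $C_d$.

### 3.1 Highest weight vectors

Fix an ordered orthonormal basis of $A$. On any number of sites, let $L_{ab}=\sum_j|a\rangle\langle b|_j$. The *weight* $\mu\in\mathbb Z^d$ is the joint eigenvalue of the $L_{aa}$. A vector is a *highest weight vector* if it is annihilated by all $L_{ab}$ with $a<b$.

Schur–Weyl duality gives $A^n=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$, where $\lambda$ runs over partitions of $n$ with at most $d$ parts. The unitary group acts on $\mathcal Q_\lambda$ and $\mathfrak S_n$ acts on $\mathcal P_\lambda$. Let $P_\lambda$ project onto the highest weight vectors of weight $\lambda$, and put $\omega_\lambda=P_\lambda/\operatorname{Tr}P_\lambda$. We use the following standard facts [GW09].

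**(R1)** The ranges of the $P_\lambda$ span the highest weight vectors and carry the inequivalent irreducible representations $\mathcal P_\lambda$. Hence a state $\xi$ supported on highest weight vectors has $\operatorname{Sym}(\xi)=\sum_\lambda\operatorname{Tr}(P_\lambda\xi)\,\omega_\lambda$.

**(R2)** A tensor product of highest weight vectors is a highest weight vector, and the weights add. For each partition $\nu$, we fix a unit highest weight vector $|\nu\rangle$ of weight $\nu$.

**(R3)** If $b$ is invertible and upper triangular, then $b^{\otimes n}P_\lambda=\prod_ab_{aa}^{\lambda_a}P_\lambda$.

**(R4)** With $\ell_a=\lambda_a+d-a$, the product $\dim\mathcal Q_\lambda\dim\mathcal P_\lambda$ equals $\prod_{a<b}(\ell_a-\ell_b)^2/\prod_a\ell_a!$, up to a factor depending only on $n$ and $d$.

**(R5)** Each weight $\mu$ of $\mathcal Q_\lambda$ satisfies $\lambda-\mu=\sum_{a<d}j_a(e_a-e_{a+1})$ with integers $j_a\ge0$. These all vanish exactly on the highest weight vector. The Casimir operator $\sum_{a,b}L_{ab}L_{ba}$ acts on $\mathcal Q_\lambda$ as $c(\lambda)=\sum_a\lambda_a(\lambda_a+d+1-2a)$.

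### 3.2 Decomposing an i.i.d. state

We first write the target $\sigma^{\otimes n}$ as a mixture of slightly rotated states $\omega_\lambda$. Rotated highest weight vectors also underlie Keyl's estimation scheme [Key06].

**Lemma 1.** *Let $\sigma=\operatorname{diag}(s)$ be a state with $s_a-s_{a+1}\ge2\kappa/n$ for $a<d$ and $s_d\ge2\kappa/n$. There are unitaries $u_G$ and a probability density $W(G,\lambda)$, where $G$ ranges over the unitary group with Haar measure, such that*

$$
\sigma^{\otimes n}=\int\sum_\lambda W(G,\lambda)\,u_G^{\otimes n}\omega_\lambda u_G^{\dagger\otimes n}\,dG. \tag{6}
$$

*Extend $W$ by zero to all $\lambda\in\mathbb Z^d$ with sum $n$. Then*

$$
\mathbb E_W\|\lambda-ns\|_2^2\le dn,\qquad \mathbb E_W\|u_G-\mathbb 1\|_{\mathrm F}^2\le 2dn/\kappa^2, \tag{7}
$$

*and, for $z=e_a-e_d$ with $a<d$,*

$$
\int\sum_\lambda\Big(\sqrt{W(G,\lambda)}-\sqrt{W(G,\lambda+z)}\Big)^2dG=O(n/\kappa^2). \tag{8}
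$$

*Proof.* Take a QR decomposition $\sigma^{1/2}G=u_Gb_G$, with phases chosen so that the diagonal of $u_G$ is nonnegative. Put $\beta_a=|(b_G)_{aa}|^2$. Schur's lemma gives

$$
\mathbb 1=\sum_\lambda\dim\mathcal Q_\lambda\int G^{\otimes n}P_\lambda G^{\dagger\otimes n}\,dG .
$$

Multiplying on both sides by $(\sigma^{1/2})^{\otimes n}$ and using (R3) yields Eq. (6), with

$$
W(G,\lambda)=\dim\mathcal Q_\lambda\dim\mathcal P_\lambda\prod_a\beta_a^{\lambda_a}.
$$

Taking the trace shows that $W$ is normalized.

Write $\gamma=\kappa/n$, $\Lambda=\operatorname{diag}(\lambda/n)$ and $\Delta=\|u_G^\dagger\sigma u_G-\Lambda\|_{\mathrm F}$. The component $(G,\lambda)$ of Eq. (6) has single-site marginal $u_G\Lambda u_G^\dagger$. For Hermitian $X$, the mean of $X$ over the $n$ sites has variance at most $\operatorname{Tr}(\sigma X^2)/n$ in $\sigma^{\otimes n}$. Apply Jensen's inequality in each component and sum over an orthonormal Hermitian basis. This gives

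$$
\mathbb E_W\Delta^2\le d/n. \tag{9}
$$

Both $\lambda$ and $s$ are nonincreasing, so the Hoffman–Wielandt inequality gives $\|\lambda/n-s\|_2\le\Delta$. This proves the first bound in Eq. (7). It also gives $\|[\sigma,u_G]\|_{\mathrm F}\le2\Delta$, and hence $\sum_{a\ne b}|(u_G)_{ab}|^2\le\Delta^2/\gamma^2$. Since the diagonal of $u_G$ lies in $[0,1]$,

$$
\|u_G-\mathbb 1\|_{\mathrm F}^2=2\sum_a\big(1-(u_G)_{aa}\big)\le2\sum_{a\ne b}|(u_G)_{ab}|^2\le2\Delta^2/\gamma^2 ,
$$

which proves the second bound.

For Eq. (8), call $(G,\lambda)$ *regular* if $\lambda$ is a partition and $\Delta\le\gamma/2$. In that case all parts of $\lambda$, and all gaps between them, are at least $\kappa$. Therefore $\lambda\pm z$ are partitions. Moreover $\Lambda\ge\gamma\mathbb 1$, so

$$
(1-\Delta/\gamma)\Lambda\le b_Gb_G^\dagger=u_G^\dagger\sigma u_G\le(1+\Delta/\gamma)\Lambda .
$$

Each $\beta_a$ is a ratio of consecutive trailing principal minors of $b_Gb_G^\dagger$. Monotonicity of the determinant gives $\beta_a=(\lambda_a/n)\,e^{O(\Delta/\gamma)}$. By (R4),

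$$
\frac{W(G,\lambda+z)}{W(G,\lambda)}=\frac{\beta_a\,\ell_d}{\beta_d\,(\ell_a+1)}\big(1+O(1/\kappa)\big)=1+O(\Delta/\gamma+1/\kappa).
$$

By Eq. (9), the regular pairs contribute $O(n/\kappa^2)$ to Eq. (8).

An irregular pair contributes at most $W(G,\lambda)+W(G,\lambda+z)$. If $\lambda+z$ is a partition with $\Delta(G,\lambda+z)\le\gamma/4$, then $(G,\lambda)$ is regular, because $\sqrt2/n\le\gamma/4$. The irregular pairs thus contribute at most $2\Pr_W[\Delta>\gamma/4]=O(n/\kappa^2)$. ∎

### 3.3 Localization

The next lemma estimates the average marginal while barely moving the state. For a state $\zeta$ on $A$ and any matrix $X$, define on $n_0$ sites

$$
Z_\zeta(X)=\sum_jX^{(j)}-n_0\operatorname{Tr}(\zeta X),\qquad \mathsf V_\zeta=\sum_\alpha Z_\zeta(X_\alpha)^\dagger Z_\zeta(X_\alpha).
$$

Here $X^{(j)}$ acts on site $j$, and $\{X_\alpha\}$ is an orthonormal basis of the $d\times d$ matrices. The operator $\mathsf V_\zeta$ does not depend on this basis.

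**Lemma 2.** *There is an instrument $\{\mathcal M_\zeta\}$ on $n_0$ sites, indexed by $n^{O(1)}$ states $\zeta$, such that every state $\phi$ satisfies*

$$
\Big\|\sum_\zeta\mathcal M_\zeta(\phi)-\phi\Big\|_{W_1}=O(\sqrt n),\qquad\sum_\zeta\operatorname{Tr}[\mathsf V_\zeta\mathcal M_\zeta(\phi)]=O(n).
$$

*Proof.* Take the $X_\alpha$ Hermitian and put $S_\alpha=\sum_jX_\alpha^{(j)}$. Measure $S_1,\dots,S_{d^2}$ in turn, using the Kraus operators

$$
(2\pi n)^{-1/4}\exp\big(-(S_\alpha-y_\alpha)^2/4n\big),\qquad y_\alpha\in\mathbb R .
$$

Let $Y=\sum_\alpha y_\alpha X_\alpha/n_0$. Report the point $\zeta$ closest to $Y$ in a fixed $n^{-1/2}$-net of the state space, in Frobenius norm.

Averaged over its outcome, the measurement of $S_\alpha$ is conjugation by $e^{i\theta_\alpha S_\alpha}$, where $\theta_\alpha$ is a centered Gaussian of variance $1/(4n)$. The first claim follows from Fact 2(2).

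Immediately after this measurement, $(S_\alpha-y_\alpha)^2$ has mean $n$. With their outcomes averaged, the later measurements are random rotations. In the Heisenberg picture they change $S_\alpha$ by at most $2n_0\sum_{\alpha'>\alpha}|\theta_{\alpha'}|$ in operator norm. By the triangle inequality in $L^2$, the final mean of $\sum_\alpha(S_\alpha-y_\alpha)^2$ is $O(n)$.

Let $\phi_y$ be the conditional state. Jensen's inequality gives $\mathbb E\,n_0^2\|\bar\phi_y-Y\|_{\mathrm F}^2=O(n)$. Since $\bar\phi_y$ is a state, $\|\zeta-Y\|_{\mathrm F}\le\|\bar\phi_y-Y\|_{\mathrm F}+n^{-1/2}$. The second claim now follows from

$$
\mathsf V_\zeta\le2\sum_\alpha(S_\alpha-y_\alpha)^2+2n_0^2\|\zeta-Y\|_{\mathrm F}^2 . \qquad ∎
$$

### 3.4 Cooling to highest weight

We drive the state into the highest weight space by collective decay, as in superradiance [Dic54]. On $m$ sites, define

$$
\mathsf R=\sum_{a<b}L_{ab}^\dagger L_{ab},\qquad\mathcal L(\xi)=\sum_{a<b}L_{ab}\xi L_{ab}^\dagger-\tfrac12\{\mathsf R,\xi\}.
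$$

**Lemma 3.** *The channel $\mathcal C=\lim_{t\to\infty}e^{t\mathcal L}$ exists, and its outputs are supported on highest weight vectors. Let $\mu^0\in\mathbb R^d$ satisfy $\mu^0_a-\mu^0_{a+1}\ge\kappa$ for $a<d$. For a state $\xi$, put*

$$
V=\operatorname{Tr}\Big[\xi\Big(\mathsf R+\sum_a(L_{aa}-\mu_a^0)^2\Big)\Big].
$$

*Then $\|\mathcal C(\xi)-\xi\|_{W_1}=O(n\sqrt V/\kappa)$. The weight $\lambda$ of $\mathcal C(\xi)$ satisfies $\Pr[\|\lambda-\mu^0\|_\infty>\kappa/8]\le256V/\kappa^2$.*

*Proof.* We first bound the speed of the evolution. Let $L=\sum_jl_j$ be one of the $L_{ab}$, and let $\xi$ be a subnormalized state. Then

$$
L\xi L^\dagger-\tfrac12\{L^\dagger L,\xi\}=\sum_j\tfrac12\big([L\xi,l_j^\dagger]+[l_j,\xi L^\dagger]\big).
$$

The $j$-th term is Hermitian and has vanishing partial trace over site $j$. Its trace norm is at most $2\|L\xi\|_1\le2\sqrt{\operatorname{Tr}L^\dagger L\xi}$. Summing over $a<b$ and using Cauchy–Schwarz,

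$$
\|\mathcal L(\xi)\|_{W_1}\le nd\sqrt{\operatorname{Tr}\mathsf R\xi}. \tag{10}
$$

The Schur–Weyl label $\lambda$ and the weight $\mu$ are commuting observables. Let $\mathsf H$ act on their joint eigenspaces as the *height* $\sum_aj_a$ from (R5). From $[L_{ab},L_{ba}]=L_{aa}-L_{bb}$, the Casimir operator equals $c(\mu)+2\mathsf R$. On a joint eigenspace, therefore,

$$
2\mathsf R=c(\lambda)-c(\mu)=\sum_{a<d}j_a\big[(\lambda_a-\lambda_{a+1})+(\mu_a-\mu_{a+1})+2\big]. \tag{11}
$$

For $a<b$, the operator $L_{ab}$ preserves $\lambda$ and lowers the height by $b-a\ge1$. Hence $\xi_t=e^{t\mathcal L}(\xi)$ obeys

$$
\frac{d}{dt}\operatorname{Tr}\mathsf H\xi_t\le-\operatorname{Tr}\mathsf R\xi_t. \tag{12}
$$

The positive operators $\mathsf H$ and $\mathsf R$ have the same kernel, the highest weight space. Each is thus bounded by a multiple of the other, and both expectations decay exponentially. By Eq. (10), $\xi_t$ converges, and its limit is supported on that kernel.

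Let $\Pi$ project onto the joint eigenspaces with $\|\lambda-\mu^0\|_\infty\le\kappa/8$ and height at most $\kappa/16$. Its range is invariant under the $L_{ab}$ with $a<b$ and under $\mathsf R$, so the evolution preserves it. Each $|\lambda_a-\mu_a|$ is at most the height. On the range of $\Pi$, the gaps of $\lambda$ are then at least $3\kappa/4$ and those of $\mu$ at least $5\kappa/8$. By Eq. (11), $\mathsf R\ge\kappa\mathsf H/2$ there.

Consider a joint eigenspace on which $\mathsf R+\|\mu-\mu^0\|_2^2\le\kappa^2/256$. The gaps of $\mu$ are at least $7\kappa/8$, so Eq. (11) gives $\mathsf R\ge\kappa\mathsf H/4$. The height is then at most $\kappa/16$, and the eigenspace lies in the range of $\Pi$. By Markov's inequality,

$$
\delta:=1-\operatorname{Tr}\Pi\xi\le256V/\kappa^2 .
$$

The distribution of $\lambda$ is conserved, and $\lambda$ is the weight of the final state. This proves the probability bound.

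Now evolve $\Pi\xi\Pi$, and let $x(t)$ and $r(t)$ be the expectations of $\mathsf H$ and $\mathsf R$. We have $-\dot x\ge r\ge\kappa x/2$ and $x(0)\le2V/\kappa$. Consequently,

$$
\int_0^\infty\sqrt{r}\,dt\le\int_0^\infty\frac{-\dot x}{\sqrt{\kappa x/2}}\,dt=2\sqrt{2x(0)/\kappa}\le4\sqrt V/\kappa ,
$$

where the second integrand is read as zero if $x=0$. By Eq. (10), $\Pi\xi\Pi$ moves by at most $4nd\sqrt V/\kappa$. The remainder $\xi-\Pi\xi\Pi$ has trace norm at most $2\sqrt\delta$ by the gentle measurement lemma. By Fact 2(1), it moves by at most $4n\sqrt\delta\le64n\sqrt V/\kappa$. ∎

### 3.5 Correcting the weight

It remains to give the weight the distribution required by Eq. (6). We measure it with noise that has exactly this distribution, and then shift it by the outcome.

**Lemma 4.** *Let $\sigma=\operatorname{diag}(s)$ be as in Lemma 1, and put $\mu^0=ns-v$. There is a channel $\mathcal F$ from $m$ sites to $n$ sites with the following property. If $\xi$ is supported on highest weight vectors, then $\operatorname{Sym}(\mathcal F(\xi))=\sigma^{\otimes n}$ and*

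$$
\|\operatorname{Tr}_{>m}\mathcal F(\xi)-\xi\|_{W_1}=O\big(n^{3/2}/\kappa+n\delta\big).
$$

*Here $\delta$ is the probability that the weight $\lambda$ of $\xi$ has $\|\lambda-\mu^0\|_\infty>\kappa/8$.*

*Proof.* Draw $G$ from the marginal of $W$, and let $w_G$ be the conditional distribution of the partition. Measure with the Kraus operators

$$
K_\nu=\sqrt{w_G\big((L_{11},\dots,L_{dd})+\nu\big)},\qquad\nu\in\mathbb Z^d,\quad\sum_a\nu_a=k .
$$

These satisfy $\sum_\nu K_\nu^2=\mathbb 1$. If $\nu$ is a partition, append $k$ sites in the state $|\nu\rangle$. Otherwise declare *failure*, measure the weight $\lambda$, and replace everything by $\omega_{\lambda+\nu}$. In both cases, finish by applying $u_G^{\otimes n}$.

Let $p(\lambda)$ be the weight distribution of $\xi$. By (R2), the state before the last rotation is supported on highest weight vectors. Given $G$, its weight equals $\lambda'$ with probability $\sum_\lambda p(\lambda)w_G(\lambda')=w_G(\lambda')$. Now (R1) and Eq. (6) give $\operatorname{Sym}(\mathcal F(\xi))=\sigma^{\otimes n}$.

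The first $m$ sites move for three reasons, which we bound in turn.

*The measurement.* Put $f=\sqrt{w_G}$. The map $\xi\mapsto\sum_\nu K_\nu\xi K_\nu$ multiplies the block between weights $\mu$ and $\mu'$ by $\sum_{\lambda'}f(\lambda')f(\lambda'+\mu-\mu')$. Let $\theta$ be a random point of the torus, with $\theta_d=0$ and density $|\sum_{\lambda'}f(\lambda')e^{i\theta\cdot\lambda'}|^2$. By Parseval's identity, the multiplier equals $\mathbb E\,e^{i\theta\cdot(\mu-\mu')}$. The map is therefore conjugation by the random unitary $\operatorname{diag}(e^{i\theta})^{\otimes m}$, and

$$
\mathbb E|e^{i\theta_a}-1|^2=\sum_{\lambda'}\big(f(\lambda')-f(\lambda'+e_a-e_d)\big)^2 .
$$

Averaging over $G$, Eq. (8) and Fact 2(2) bound the cost by $O(n^{3/2}/\kappa)$.

*Failure.* The outcome $\nu$ is distributed as $\lambda'-\lambda$, with $\lambda\sim p$ independent of $(G,\lambda')\sim W$. We have $\nu-v=(\lambda'-ns)-(\lambda-\mu^0)$. If both brackets have all entries at most $\kappa/8$ in modulus, then $\nu$ is a partition. By Eq. (7), failure has probability at most $\delta+64dn/\kappa^2$. By Fact 2(1), it costs at most $2n$ times this probability. Note that $n^2/\kappa^2\le n^{3/2}/\kappa$.

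*The last rotation.* By Eq. (7) and Fact 2(2), it costs $O(n^{3/2}/\kappa)$. ∎

### 3.6 The instrument

> **Algorithm 1.** The instrument of Theorem 1.
>
> **Input:** a state $\phi$ on $n$ sites.
>
> 1. Discard the last $2k$ sites and apply the instrument of Lemma 2. Call the outcome $\zeta$.
> 2. Choose a basis in which $\zeta=\operatorname{diag}(r)$ with $r_1\ge\dots\ge r_d$. Set $\mu^0=n_0r+v$ and $\sigma=\operatorname{diag}(\mu^0+v)/n$.
> 3. Append $k$ sites in the state $|v\rangle$.
> 4. Apply the channel $\mathcal C$ of Lemma 3.
> 5. Apply the channel $\mathcal F$ of Lemma 4.
>
> **Output:** the label $\sigma$ and a state on $n$ sites.

*Proof of Theorem 1.* There are $n^{O(1)}$ labels. Each $\sigma$ is a state satisfying the hypothesis of Lemma 1, and the gaps of $\mu^0$ are at least $\kappa$. Lemmas 3 and 4 then give Eq. (4).

For Eq. (5), let $V_\zeta$ be the quantity $V$ of Lemma 3 for the conditional state after step 3. The vector $|v\rangle$ has weight $v$ and is annihilated by the raising operators. Hence $V_\zeta$ equals the expectation of $\mathsf R+\sum_a(L_{aa}-n_0r_a)^2$ on the first $n_0$ sites. This operator is at most $\mathsf V_\zeta$, as one sees by taking the matrix units as the basis $\{X_\alpha\}$. By Lemma 2, $\mathbb EV_\zeta=O(n)$.

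We follow the marginal on the first $n_0$ sites, averaged over outcomes, using Fact 2(3) and convexity of the norm.

- Step 1 moves it by $O(\sqrt n)$.
- Steps 2 and 3 do not move it.
- Step 4 moves it by $O(n\,\mathbb E\sqrt{V_\zeta}/\kappa)=O(n^{3/2}/\kappa)$.
- Step 5 moves it by $O(n^{3/2}/\kappa+n\,\mathbb EV_\zeta/\kappa^2)=O(n^{3/2}/\kappa)$.

By Fact 2(1) and (3), the last $2k$ sites add at most $8k=O(\kappa)$. The total is $O(\kappa+n^{3/2}/\kappa)=O(n^{3/4})$. ∎

**Remark 1.** The exponent in Eq. (5) cannot be smaller than $1/2$. For even $n$, take $\phi=|1\rangle\langle1|^{\otimes n/2}\otimes|2\rangle\langle2|^{\otimes n/2}$ and $M=|L_{11}-n/2|$. For each $j$, the operator $M$ is within distance one of an operator acting trivially on site $j$. Thus $|\operatorname{Tr}MX|\le2\|X\|_{W_1}$. Now $\operatorname{Tr}M\phi=0$. On the other hand, $M$ is permutation invariant and $L_{11}$ is binomial in every $\sigma^{\otimes n}$. Any output satisfying Eq. (4) therefore gives $M$ an expectation of order at least $\sqrt n$.

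## 4 Quantum communication from identical pairs

In this section, we fix a channel $\mathcal N$ with input dimension $d$ and apply Theorem 1 to its code states.

### 4.1 Comparison at a fixed blocklength

We need the coherent information to be continuous in the Wasserstein norm. The next lemma adapts the entropy bound of [DMTL21] so that only the input dimension appears.

**Lemma 5.** *For states $\phi,\tau$ on $A^n$ with $t=\|\phi-\tau\|_{W_1}$, it holds that*

$$
|I_c(\phi)-I_c(\tau)|\le t\,(6\log d+2\log n)+2g(t).
$$

*Proof.* For a state $\alpha$ on $A^n$, let $B'$ and $E'$ denote the outputs of all sites other than $j$. Then

$$
I_c(\alpha)-I_c(\operatorname{Tr}_j\alpha)=H(B_j)-H(E_j)-I(B_j;B')+I(E_j;E').
$$

The Araki–Lieb inequality gives $|H(B_j)-H(E_j)|\le\log d$. By data processing, both mutual informations lie in $[0,2\log d]$. Hence two states that agree off site $j$ have coherent informations within $6\log d$ of each other.

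Take an optimal decomposition in Definition 1 and split each term into its positive and negative parts. This gives $\phi-\tau=\sum_jc_j(\alpha_j-\alpha'_j)$, where $\sum_jc_j=t$ and the states $\alpha_j,\alpha_j'$ agree off site $j$. Thus

$$
\frac{\phi+\sum_jc_j\alpha'_j}{1+t}=\frac{\tau+\sum_jc_j\alpha_j}{1+t}.
$$

Both sides are mixtures with the distribution $p=(1,c_1,\dots,c_n)/(1+t)$, and $(1+t)H(p)\le g(t)+t\log n$. Applying Eq. (3) to both sides completes the proof. ∎

**Theorem 2** (Equivalence at the same blocklength). *For every $d\geq2$ there is a constant $C_d$ such that every finite-dimensional channel $\mathcal N$ with input dimension $d$ and every $n\ge2$ satisfy*

$$
\max_\sigma D^{(1)}_\to(\rho_\sigma^{\otimes n})\le Q^{(1)}(\mathcal N^{\otimes n})\le\max_\sigma D^{(1)}_\to(\rho_\sigma^{\otimes n})+C_d\,n^{3/4}\log n .
$$

*The second inequality already holds for instruments whose outcome is a uniformly random permutation.*

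*Proof.* The first inequality follows from Fact 1. For the second, take any state $\phi$ and write $\mathcal T_\sigma(\phi)=p_\sigma\tau_\sigma$, with $\tau_\sigma$ normalized. By Eq. (4), $\sigma^{\otimes n}$ is the uniform mixture of the states $\pi\tau_\sigma\pi^\dagger$. They all have the same coherent information, so Fact 1 gives $I_c(\tau_\sigma)\le D_n(\sigma)$. Using Lemma 5 with Eq. (5), and then Eq. (3),

$$
I_c(\phi)\le I_c\Big(\sum_\sigma p_\sigma\tau_\sigma\Big)+O(n^{3/4}\log n)\le\sum_\sigma p_\sigma D_n(\sigma)+O(n^{3/4}\log n). \tag{13}
$$

Maximizing over $\phi$ proves the claim. The maximum over $\sigma$ exists by Lemma 6 below. ∎

**Remark 2.** Some correction term is necessary. Smith and Yard [SY08] give channels $\mathcal N_0,\mathcal N_1$ of zero capacity with $q=Q^{(1)}(\mathcal N_0\otimes\mathcal N_1)>0$. Let $\mathcal N$ measure a control qubit, apply the selected channel, and reveal the choice. On two uses, $I_c(\phi)$ is at most $q$ times the probability that the two choices differ. Hence $Q^{(1)}(\mathcal N^{\otimes2})=q$, whereas $D_2(\sigma)\le q/2$ for all $\sigma$.

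**Remark 3.** The numerical search in [ZMFW25] uses two Kraus operators. By Eq. (3), an instrument with $|M|$ Kraus operators achieves at most $nI_c(\sigma)+\log|M|$. Whenever $Q(\mathcal N)>Q^{(1)}(\mathcal N)$, the instruments in Theorem 2 must therefore have exponentially many outcomes.

### 4.2 The quantum capacity

**Lemma 6.** *The functions $D_n/n$ are equicontinuous on the state space of $A$. The function $D$ is continuous and concave.*

*Proof.* Let $\varepsilon=\frac12\|\sigma-\sigma'\|_1\le\frac12$. We use a construction from [DR09, Win16]. Put $\chi=\sigma+(\sigma'-\sigma)_+$, which dominates both states, and $K=\sigma'^{1/2}\chi^{-1/2}$. Then $K$ is a contraction and $K\sigma K^\dagger\le\sigma'$. For a suitable state $\eta$, the channel

$$
\mathcal E(X)=KXK^\dagger+\operatorname{Tr}[(\mathbb 1-K^\dagger K)X]\,\eta
$$

maps $\sigma$ to $\sigma'$. Moreover,

$$
1-\operatorname{Re}\operatorname{Tr}K\sigma\le\operatorname{Re}\operatorname{Tr}(\mathbb 1-K)\chi=1+\varepsilon-\operatorname{Tr}\sigma'^{1/2}\chi^{1/2}\le\varepsilon .
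$$

The entanglement fidelity of $\mathcal E$ on $\sigma$ is thus at least $(1-\varepsilon)^2$. It follows that $\mathcal E$ moves every extension of $\sigma$ by at most $\delta=\sqrt{2\varepsilon}$ in trace distance.

Applying $\mathcal E^{\otimes n}$ turns a decomposition of $\sigma^{\otimes n}$, with label $X$, into a decomposition of $\sigma'^{\otimes n}$. As in [LS09], apply it to one site at a time. At site $j$ the joint state of the other systems is unchanged, so $H(B^n|X)$ changes by as much as $H(B_j|XB_{\ne j})$ does. This is at most $2\delta\log|B|+g(\delta)$ by the Alicki–Fannes–Winter inequality [Win16]. The same holds for $E$. By Fact 1 and symmetry,

$$
\tfrac1n|D_n(\sigma)-D_n(\sigma')|\le2\delta\log(|B||E|)+2g(\delta).
$$

For concavity, let $\sigma=p\sigma_0+(1-p)\sigma_1$ and expand $\sigma^{\otimes n}$. Fact 1 gives $D_n(\sigma)\ge\mathbb E[D_j(\sigma_0)+D_{n-j}(\sigma_1)]$, where $j$ is binomial with parameters $n$ and $p$. Divide by $n$ and let $n\to\infty$. ∎

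**Theorem 3** (Quantum capacity as one-way distillable entanglement). *For every finite-dimensional channel $\mathcal N$, every $n$ and every state $\phi$ on $A^n$, it holds that $I_c(\phi)\le nD_\to(\rho_{\bar\phi})$. Consequently,*

$$
Q(\mathcal N)=\max_\sigma D_\to(\rho_\sigma). \tag{14}
$$

*If $\mathcal N$ is covariant under a compact group, the maximum is attained at an invariant $\sigma$.*

*Proof.* Apply Eq. (13) to $\phi^{\otimes l}$. Using $D_{nl}\le nlD$ and concavity,

$$
l\,I_c(\phi)\le nl\,D\Big(\sum_\sigma p_\sigma\sigma\Big)+o(l).
$$

By Eq. (4), $\sum_\sigma p_\sigma\sigma$ is the average marginal of the output of the instrument. By Eq. (5) and Fact 2(4), it tends to $\bar\phi$ as $l\to\infty$. Continuity of $D$ gives the first claim, and hence "$\le$" in Eq. (14). The reverse inequality follows from Fact 1.

Finally, a symmetry of the channel changes $\rho_\sigma$ only by local unitaries. By concavity, averaging a maximizer over the group gives a maximizer. ∎

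Ahmed, Smith and Wu ask how the additivity of $D_\to^{(1)}$ compares with that of $Q^{(1)}$ [ASW26]. Eq. (14) gives one implication. If $Q(\mathcal N)>Q^{(1)}(\mathcal N)$, then every maximizer satisfies $D_\to(\rho_\sigma)>Q^{(1)}(\mathcal N)\ge D_\to^{(1)}(\rho_\sigma)$. Superadditivity of a channel is thus always visible in one of its single-use output states.

### 4.3 Choi states and state extensions

**Corollary 7.** *Every finite-dimensional channel with input dimension $d$ satisfies*

$$
D_\to(J_{\mathcal N})\le Q(\mathcal N)\le d\,D_\to(J_{\mathcal N}).
$$

*For each $d\ge2$, the factor $d$ cannot be reduced, even among degradable channels.*

*Proof.* For every $\sigma$, we have $\frac{\mathbb 1}d=\frac1d\sigma+\frac{d-1}d\cdot\frac{\mathbb 1-\sigma}{d-1}$. Concavity and nonnegativity give $D(\mathbb 1/d)\ge D(\sigma)/d$. Both inequalities then follow from Eq. (14).

For optimality, let $\mathcal N_\varepsilon(X)=\sum_{j=1}^dK_jXK_j^\dagger\otimes|j\rangle\langle j|$, with

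$$
K_1=\sqrt{1-\varepsilon}\,|1\rangle\langle1|,\qquad K_2=\sqrt\varepsilon\,|1\rangle\langle1|+|2\rangle\langle2|,\qquad K_j=|j\rangle\langle j|\quad(j\ge3).
$$

The environment receives only the label $j$, so the channel and its Choi state are degradable. For a diagonal input $s$,

$$
I_c=(\varepsilon s_1+s_2)\,h\Big(\frac{\varepsilon s_1}{\varepsilon s_1+s_2}\Big).
$$

For degradable states, $D_\to$ equals the coherent information [LDS18]. Hence $D_\to(J_{\mathcal N_\varepsilon})=g(\varepsilon)/d$.

The input $(1-t,t,0,\dots,0)$ gives $Q(\mathcal N_\varepsilon)\ge\varepsilon(1-t)\log(t/\varepsilon)$. Since $g(\varepsilon)\sim\varepsilon\log(1/\varepsilon)$, the ratio $Q/D_\to$ has lower limit at least $d(1-t)$ as $\varepsilon\to0$. Now let $t\to0$. ∎

**Corollary 8.** *Let $f$ be any function on finite-dimensional bipartite states with $f\ge D_\to$. Then $Q(\mathcal N)\le\sup_\sigma f(\rho_\sigma)$. For a covariant channel, the supremum may be restricted to invariant $\sigma$.*

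*Proof.* This is immediate from Theorem 3. ∎

No additivity or continuity is required of $f$. In particular, $f$ may be the optimized state extension bound of [ZMFW25]. The extension and the degrading map can then be chosen separately for each $\sigma$, and the degradability parameter is a trace distance rather than a diamond distance.

**Generalized amplitude damping channel.** This channel is covariant under diagonal unitaries. Its quantum capacity is therefore the maximum, over $t\in[0,1]$, of the one-way distillable entanglement of the two-qubit state obtained from $\sqrt{1-t}\,|00\rangle+\sqrt t\,|11\rangle$. The Choi state studied in [ZMFW25] is the case $t=1/2$, and it attains at least half of the capacity.

### 4.4 Private communication

Let $P^{(1)}(\mathcal N)$ be the maximum of $I(X;B)-I(X;E)$ over input ensembles. Its regularization is the private capacity $P$ [CWY04, Dev05]. Let $K_\to^{(1)}(\rho_{RB})$ be the supremum of $I(X;B|T)-I(X;E|T)$ over measurements on $R$ with outcome $(X,T)$, where $E$ purifies $\rho_{RB}$. Its regularization is the one-way distillable key $K_\to$ [DW05].

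**Proposition 9.** *For every finite-dimensional channel with input dimension $d$ and every $n\ge2$,*

$$
0\le P^{(1)}(\mathcal N^{\otimes n})-\sup_\sigma K^{(1)}_\to(\rho_\sigma^{\otimes n})\le C_d\,n^{3/4}\log n ,
$$

*where $C_d$ depends only on $d$. Consequently, $P(\mathcal N)=\sup_\sigma K_\to(\rho_\sigma)$.*

*Proof.* As in Fact 1, measurements correspond to decompositions $\sigma^{\otimes n}=\sum_{x,t}p_{x,t}\phi_{x,t}$. Each value of $T$ defines an input ensemble, which proves the first inequality.

For an ensemble $\{p_x,\phi_x\}$ on $A^n$,

$$
I(X;B^n)-I(X;E^n)=I_c\Big(\sum_xp_x\phi_x\Big)-\sum_xp_xI_c(\phi_x).
$$

Apply the instrument of Theorem 1 to the input, and call its outcome $S$. By Lemma 5, the displayed quantity changes by $O(n^{3/4}\log n)$. Conditioning both mutual informations on $S$ changes it by at most $2\log|\Sigma|$.

Choose the best value $S=\sigma$. By Eq. (4), the conditional ensemble averages to $\sigma^{\otimes n}$ once it is permuted by an independent uniform permutation $T$. This is an admissible decomposition for $K_\to^{(1)}(\rho_\sigma^{\otimes n})$, which proves the second inequality. The formula for $P$ follows because $K^{(1)}_\to(\rho_\sigma^{\otimes n})$ is superadditive in $n$. ∎

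## 5 Concluding remarks

We have shown that, for finite-dimensional channels, the search over code states and the search over instruments agree at each blocklength up to $O(n^{3/4}\log n)$, once the transmitted pair is optimized. To this accuracy, the advantage of entangled channel inputs can be recovered after transmission, by an instrument on systems that never enter the channel. In the limit, the quantum capacity is the maximum of a concave function of a single-site input. That function is itself regularized, so Eq. (14) is not a single-letter formula.

Several questions remain. The exponent $3/4$ arises because we open a spectral gap and then cool all the way to highest weight vectors. A construction that avoids this detour might reach the lower bound $\sqrt n$ of Remark 1. We do not know whether the gap in Theorem 2 can be unbounded in $n$ for a fixed channel. Finally, it would be useful to test numerically how much the freedom to choose a different state extension for each input improves on channel extensions.
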